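\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Optimal Pairwise Independent Couplings\\ Need Not Be Unique or Induced by a Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the third mixed moment of three pairwise independent random variables with a common law is a $(3,2)$-multistochastic Monge--Kantorovich problem. For the uniform law on an interval, the maximizer is known to be unique, and each variable is a function of the other two. We show that both properties fail for suitable absolutely continuous laws. For every $k\geq2$ we construct a law for which the set of maximizers is infinite-dimensional and every maximizer has $k$ sheets over a part of each coordinate plane. The law is supported on finitely many disjoint intervals, and it can be chosen either uniform or with an infinitely differentiable density. The main tool is an embedding theorem. It realizes every feasible $(3,2)$-problem with cost $xyz$ and cellular marginals, once the cells are sufficiently small, as a direct summand of a pairwise independent problem with a common law.
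\end{abstract}

\section{Introduction}

Two independent random signs and their product are pairwise independent, although each of them is determined by the other two. It is natural to expect that the strongest third-order dependence always has this form. To make the question precise, fix a compactly supported probability measure $\mu$ on $\R$ and consider the problem
\begin{equation}\label{eq:main}
\mathbb E[XYZ]\longrightarrow\max,
\qquad X,Y,Z\ \text{pairwise independent with law }\mu .
\end{equation}
Centering the variables changes the objective only by a constant.

Gladkov, Kolesnikov and Zimin solved \eqref{eq:main} for the uniform law on $[0,1]$. The maximizer is unique, and it is carried by the Sierpi\'nski tetrahedron $z=1-(x\oplus y)$, where $\oplus$ is bitwise addition \cite{GKZ19,GKZ22}. Gvozdev and Kolesnikov \cite{GK} showed that the same plan, in quantile coordinates, is optimal for a class of laws defined by binary expansions. They also posed the problem of describing the maximizers for an arbitrary bounded nondecreasing quantile function. Any such description starts with two questions, raised for the general $(3,2)$-problem in \cite[Introduction and Remark 5.3]{GKZ19}.

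\medskip
\noindent\textbf{Problem.} Suppose that $\mu$ is absolutely continuous. Is the maximizer in \eqref{eq:main} unique? Is there a maximizer of the form $Z=T(X,Y)$?
\medskip

For two variables and the cost $xy$, both answers are positive as soon as the marginals have no atoms. Under twist or nondegeneracy assumptions, uniqueness persists in the presence of a capacity constraint \cite{KM} or of finitely many linear constraints \cite{MT}. If only the one-dimensional marginals of three or more variables are prescribed, then optimal maps may fail to exist for some costs \cite{Fr,GKR}, and minimizers of the cost $xyz$ may be nonunique \cite{GZ}. For prescribed two-dimensional marginals, the closest earlier result is \cite[Example 2.18]{GKZ22}. There a measure on three quarters of a sphere is the only plan with its projections, so no optimal map exists. These projections are not product measures, and the cost plays no role. In \eqref{eq:main}, by contrast, many admissible plans are induced by maps.

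In this paper we answer both questions in the negative. A \emph{profile} is an even log-concave probability density $\varrho$ which is positive on $(-1,1)$ and vanishes outside $[-1,1]$. A \emph{$\varrho$-mixture} is a probability measure with density proportional to $\sum_{j=1}^N\varrho((x-a_j)/r_j)$, where the intervals $[a_j-r_j,a_j+r_j]$ are disjoint.

\begin{theorem}\label{thm:main}
For every profile $\varrho$ and every integer $k\geq2$ there is a $\varrho$-mixture $\mu$ with the following properties.
\begin{enumerate}
\item[\textit{(i)}] The maximizers in \eqref{eq:main} form an infinite-dimensional convex set.
\item[\textit{(ii)}] Under every maximizer, with positive probability, the conditional law of $Z$ given $(X,Y)$ is uniform on $k$ points. The same holds after any permutation of the variables. In particular, none of them is a function of the other two.
\end{enumerate}
\end{theorem}

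The constant profile gives the uniform law on a finite union of intervals. Its quantile function is a linear function plus a nondecreasing step function, so the example belongs to the setting of \cite{GK}. The profile proportional to $\exp(-1/(1-\xi^2))$ gives a law with a $C^\infty$ density.

The difficulty is that \eqref{eq:main} leaves us only one measure on the line to choose, while the constraints are two-dimensional. We overcome it by Theorem~\ref{thm:embed}: any feasible finite pattern of two-dimensional marginals, with sufficiently small cells, is forced by optimality inside some problem \eqref{eq:main}. This resembles the universality of three-way transportation polytopes proved by De Loera and Onn \cite{DO}. In their theorem, however, the two-dimensional marginals are at one's disposal. Here they are product measures and the cost is fixed.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cell} introduces cellular marginals and proves the embedding theorem. In Section~\ref{sec:MK} we solve two cellular problems exactly: Subsection~\ref{sec:dual} constructs the dual potentials, and Subsection~\ref{sec:primal} finds all optimal plans and proves Theorem~\ref{thm:main}.

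\section{Preliminaries}\label{sec:prelim}

It is convenient not to normalize measures. We write $\pi_{ij}$ for the projection of a measure $\pi$ on $\R^3$ onto the coordinates $i$ and $j$. Finitely supported measures are identified with nonnegative arrays.

\begin{definition}
Let $\mu_{12},\mu_{13},\mu_{23}$ be finite compactly supported measures on $\R^2$. A \emph{plan} is a nonnegative measure $\pi$ with $\pi_{ij}=\mu_{ij}$ for all $i<j$. It is \emph{optimal} if it maximizes $\int xyz\,d\pi$ among all plans. For measures $\mu_1,\mu_2,\mu_3$ of equal total mass, $\M(\mu_1,\mu_2,\mu_3)$ denotes the set of optimal plans for $\mu_{ij}=\mu_i\otimes\mu_j$.
\end{definition}

By weak compactness, an optimal plan exists whenever a plan exists. A \emph{pair sum} is a bounded Borel function of the form $F(x,y)+G(x,z)+H(y,z)$ with bounded terms. We use three standard facts.

\begin{enumerate}
\item[(F1)] A pair sum has the same integral against all plans. Hence increasing affine changes of the coordinates preserve optimality. Suppose that a pair sum majorizes $xyz$ on a set carrying all plans, and that some plan is concentrated where equality holds. Then the plans with this property are exactly the optimal ones.
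\item[(F2)] Let $J$ be a linear function on a polytope, and let $J'$ range over a bounded set of linear functions. For all sufficiently large $R$, every maximizer of $RJ+J'$ maximizes $J$. This follows by comparing the finitely many vertices.
\item[(F3)] For finitely supported marginals, let $E$ be the union of the supports of all optimal plans. There is a pair sum equal to $xyz$ on $E$ and strictly larger at all other triples of atoms. This is strict complementarity in linear programming \cite[Section 7.9]{Sch}.
\end{enumerate}

A profile $\varrho$ is fixed from now on.

\section{Cellular Marginals and Pairwise Independence}\label{sec:cell}

A \emph{weighted set} is a finite set $V\subset\R$ with weights $m(p)>0$. For $\eps>0$, let $\nu_p$ be the law of $p+\eps m(p)\xi$, where $\xi$ has density $\varrho$, and let $I_p$ be its support. We always take $\eps$ so small that these intervals are disjoint. The measure
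$$
m_V^\eps:=\sum_{p\in V}m(p)\nu_p
$$
has density $\eps^{-1}\sum_p\varrho\bigl((x-p)/(\eps m(p))\bigr)$, so it is a multiple of a $\varrho$-mixture.

\begin{definition}
Let $\G$ be a tripartite graph whose vertex classes are weighted sets $V_1,V_2,V_3$ with weights at least $1$. Its \emph{cellular marginals} are
$$
\mu_{ij}:=\sum_{\substack{p\in V_i,\ q\in V_j\\ pq\text{ an edge}}}m(p)m(q)\,\nu_p\otimes\nu_q ,
$$
and $\M(\G,\eps)$ is the corresponding set of optimal plans. The graph is \emph{feasible} if there is an array $\tau\geq0$ on its triangles whose sum over the triangles containing any edge $pq$ equals $m(p)m(q)$.
\end{definition}

We call $I_p\times I_q$ a \emph{cell} and $I_p\times I_q\times I_r$ a \emph{box}. A plan with cellular marginals is concentrated on the interiors of the boxes of triangles of $\G$. Such a plan exists exactly when $\G$ is feasible.

\begin{theorem}\label{thm:embed}
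Let $\G$ be feasible. For every sufficiently small $\eps$ there are a $\varrho$-mixture $\mu$, a constant $\kappa>0$ and a map $L(v)=\lambda v+v_0$ of $\R^3$, with $\lambda>0$, such that
$$
\M(\mu,\mu,\mu)=\{\kappa L_\#\pi+\pi' :\ \pi\in\M(\G,\eps),\ \pi'\in\mathcal R\}.
$$
Here $\mathcal R$ is a nonempty set of measures whose two-dimensional projections vanish on the images of the cells of edges of $\G$.
\end{theorem}

We first prove a discrete version and then replace the atoms by intervals.

\subsection{Finitely Supported Marginals}

\begin{proposition}\label{prop:discrete}
Let $A,B,C$ be weighted sets with weights at least $1$. Let $\tau\geq0$ be an array on $A\times B\times C$ whose three projections are bounded by $m\otimes m$. Then $A,B,C$ can be enlarged to weighted sets of equal total weight with the following property. For every optimal plan with the product marginals $m\otimes m$, the restriction to $A\times B\times C$ has the same two-dimensional projections as $\tau$.
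\end{proposition}

\begin{proof}
By a translation, and by adding a point on which $\tau$ vanishes if necessary, we may assume that $A\subset(0,\infty)$ and $|A|\geq2$. Put $n=m(A)$, $d(a)=\sum_{b,c}\tau(a,b,c)/m(a)$ and $d=\max_a d(a)$. Add a point $b_0$ to $B$ and a point $c_0$ to $C$ so that $m(B)=m(C)=d+w$, where $w\geq n$ is large. Set $\tau(a,b_0,c_0)=m(a)(d-d(a))$, and $\tau=0$ on the other new triples. The hypotheses still hold. An array with the projections of the new $\tau$ vanishes on triples containing exactly one of $b_0,c_0$, so it suffices to treat the new $\tau$. Thus we may assume that
$$
\sum_{b,c}\tau(a,b,c)=d\,m(a)\quad\text{for all }a\in A,\qquad m(B)=m(C)=d+w .
$$

\emph{Step 1: making two of the marginals products.}
For each $a\in A$ add new points $b_a$ to $B$ and $c_a$ to $C$, both of weight $w$ and both strictly increasing in $a$. Add also the points $b_*=c_*=-R_1$, of weight $(|A|-1)w$. Call the resulting sets $B^+$ and $C^+$. Extend $\tau$ to an array $\alpha^0$ on $A\times B^+\times C^+$ by
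\begin{align*}
\alpha^0(a,b,c_a)&=m(a)m(b)-\tau_{12}(a,b) &&(b\in B),\\
\alpha^0(a,b_a,c)&=m(a)m(c)-\tau_{13}(a,c) &&(c\in C),\\
\alpha^0(a',b_*,c_a)&=\alpha^0(a',b_a,c_*)=m(a')w &&(a'\neq a),
\end{align*}
and by zero elsewhere. Then $\alpha^0_{12}=m\otimes m$ and $\alpha^0_{13}=m\otimes m$. Since $w\geq n$, the third projection $\gamma:=\alpha^0_{23}$ satisfies $\gamma\leq m\otimes m$.

Let $\mathcal A$ be the polytope of nonnegative arrays with these three projections. Note that $\gamma(\cdot,c_a)$ is supported on $B\cup\{b_*\}$, and $\gamma(b_*,\cdot)$ on the points $c_a$. Hence, for $\alpha\in\mathcal A$, the nonnegative matrix
$$
\Gamma(a',a):=\sum_{b\in B}\alpha(a',b,c_a)=m(a')w-\alpha(a',b_*,c_a)
$$
has row sums $m(a')w$ and column sums $m(a)w$. Define $\Gamma'$ in the same way with $B$ and $C$ interchanged. Up to a constant, the objective on $\mathcal A$ is
$$
R_1\sum_{a',a}a'\bigl(c_a\Gamma(a',a)+b_a\Gamma'(a',a)\bigr)+J'(\alpha),
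$$
where $J'$ does not depend on $R_1$. By the rearrangement inequality, the sum is maximal exactly when $\Gamma$ and $\Gamma'$ are diagonal, as they are for $\alpha^0$. If they are diagonal, then the identity $\alpha_{23}=\gamma$ determines $\alpha$ outside $A\times B\times C$. By (F2), we can fix $R_1$ so large that
\begin{equation}\label{eq:step1}
\text{every optimal $\alpha\in\mathcal A$ equals $\alpha^0$ outside $A\times B\times C$.}
\end{equation}
The restriction of such an $\alpha$ to $A\times B\times C$ has the projections of $\tau$.

\emph{Step 2: making the third marginal a product.}
Put $s=m(B^+)=m(C^+)>n$ and $\omega=m\otimes m-\gamma$. The total mass of $\omega$ is $s(s-n)$. Choose $\theta>0$ so that the numbers $t_e=y+\theta z$, for $e=(y,z)\in B^+\times C^+$, are distinct. For large $R\geq K$, add the following points:
\begin{itemize}
\item $y_\pm=\pm R$ to $B^+$ and $z_\pm=\pm R/\theta$ to $C^+$, where $y_-,z_-$ have weight $v:=n+s^2$ and $y_+,z_+$ have weight $v+s-1$;
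\item $x_e=-K(1+t_e/R)$ to $A$, with weight $\omega(e)$, for every $e$ with $\omega(e)>0$;
\item $0$ to $A$, with the positive weight which makes the three total weights equal.
\end{itemize}
Regarded as a set of arrays, the polytope of plans does not depend on $K$ or $R$. For a plan $\pi$, each \emph{slice} $\pi(x,\cdot,\cdot)/m(x)$ is a coupling of the second and third weighted sets.

Let $\hat y$ equal $-1,0,1$ on $\{y_-\},B^+,\{y_+\}$ respectively, and define $\hat z$ similarly. Let $\Phi$ be the set of plans for which $(\hat y,\hat z)$ is comonotone in the slices of the points of $A$ and countermonotone in the slices of the points $x_e$. A slice of the first kind is supported on $\{\hat y=\hat z\}$. A slice of the second kind gives mass exactly $1$ to $B^+\times C^+$, and the rest of it is supported on $\{y=y_+\}\cup\{z=z_+\}$.

Every $\alpha\in\mathcal A$ extends to a plan in $\Phi$. Complete the slices of the points of $A$ by masses at $(y_-,z_-)$ and $(y_+,z_+)$. In the slice of $x_e$, put the unit mass at $e$; this is possible because the weights on $B^+$ and $C^+$ are at least $1$. Assign what remains of the $(y,z)$-marginal to $x=0$. The remainder vanishes on $B^+\times C^+$. It is nonnegative elsewhere, because every other pair contains a point of weight at least $v$, while the points $x\neq0$ have total weight at most $v$. Its marginals are automatically the required ones.

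Now let $\pi\in\Phi$ be arbitrary. Let $\alpha$ and $\beta$ be its restrictions to $A\times B^+\times C^+$ and to $\{x_e\}_e\times B^+\times C^+$. Their masses are $ns$ and $s(s-n)$, so
\begin{equation}\label{eq:saturate}
\alpha_{23}+\beta_{23}=m\otimes m\quad\text{on }B^+\times C^+ .
\end{equation}
Since $\alpha_{12}=m\otimes m$ and $\alpha_{13}=m\otimes m$, the one-dimensional marginals of $\beta$ do not depend on $\pi$. In the slice of $x_e$ we may replace $yz$ by $(y_+-y)(z_+-z)$, which vanishes on the support outside $B^+\times C^+$. Expanding $(1+t_e/R)(R-y)(R-\theta z)$, we find that on $\Phi$ the objective equals, up to a constant,
$$
\sum xyz\,\alpha-\frac{K}{2\theta}\sum(t_e-y-\theta z)^2\,\beta-\frac KR\sum t_e\,yz\,\beta .
$$
The middle sum vanishes for the extensions constructed above. By (F2), we can fix $K$ so large that, for all $R\geq K$, it vanishes at every maximizer over $\Phi$. For such a maximizer $\beta(x_e,\cdot,\cdot)=\omega(e)\delta_e$, and \eqref{eq:saturate} gives $\alpha\in\mathcal A$. Moreover, $\alpha$ is optimal in $\mathcal A$, because every element of $\mathcal A$ has an extension with the same $\beta$.

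Finally, put $\hat x=-K$ at the points $x_e$ and $\hat x=x$ otherwise. On the whole polytope of plans, the objective is $\theta^{-1}R^2\sum\hat x\hat y\hat z\,\pi$ plus a linear function with coefficients $O(R)$. Since $\Phi$ is nonempty, the rearrangement inequality shows that it is exactly the set of maximizers of the leading term. By (F2), for large $R$ all optimal plans belong to $\Phi$, and \eqref{eq:step1} completes the proof.
\end{proof}

\subsection{Replacing Atoms by Intervals}

When the atoms are spread over short intervals, it is clear that optimal plans give little mass to nonoptimal boxes. We need this mass to be zero. The proof uses bounds for dual potentials, in the spirit of \cite[Theorem 2.27]{GKZ22}, for a problem restricted to a union of boxes.

\begin{lemma}\label{lem:lock}
Let $V_1,V_2,V_3$ be weighted sets of equal total weight, and let $E$ be the union of the supports of the optimal plans with product marginals. There is $\delta>0$ with the following property. Let $\mu_i=\sum_{p\in V_i}m(p)\nu_p$, where each $\nu_p$ is an arbitrary probability measure on $[p-\delta,p+\delta]$. Then every plan in $\M(\mu_1,\mu_2,\mu_3)$ is concentrated on the boxes of the triples in $E$.
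\end{lemma}

\begin{proof}
Normalize the total weights to be $1$, and take $\delta$ so small that the intervals are disjoint. We also write $E$ for the union of the corresponding boxes, and $\Pi_E$ for the set of plans concentrated on it. The constants $C$ below depend only on the weighted sets. We claim that for every plan $\pi$ and every function $c$ continuous on each box,
\begin{equation}\label{eq:penalty}
\int c\,d\pi\leq\sup_{\pi'\in\Pi_E}\int c\,d\pi'+C\|c\|_\infty\,\pi(E^c).
\end{equation}
Apply this to the function equal to $xyz-pqr$ on the box of $(p,q,r)$. Together with (F3), it gives
$$
\int xyz\,d\pi\leq\sup_{\pi'\in\Pi_E}\int xyz\,d\pi'-(d_0-C\delta)\,\pi(E^c),
$$
where $d_0>0$ is the smallest gap in (F3). The lemma follows.

To prove \eqref{eq:penalty}, we may assume that $\|c\|_\infty\leq1$ and that all $\nu_p$ are finitely supported. Indeed, $c$ is a uniform limit of functions which are constant on products of small subintervals. A plan for the discretized measures lifts to a plan for the original ones by filling these products with product measures.

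Let $\pi^*$ maximize $\int c\,d\pi'$ over $\Pi_E$. By linear programming duality, there is a pair sum $\Psi=F+G+H$ with $\Psi\geq c$ on $E$ and $\Psi=c$ on the support of $\pi^*$. It suffices to choose it with $F,G,H\geq-C$. For then $c\leq\Psi+C\mathbf 1_{E^c}$, while $\int\Psi\,d\pi=\int c\,d\pi^*$.

Let $a$ be a discrete optimal plan which is positive on all of $E$, and put
$$
\pi^0=\sum a(p,q,r)\,\nu_p\otimes\nu_q\otimes\nu_r,
\qquad w_1(x)=\int(\Psi+1)\,d\pi^0_x ,
$$
where $\pi^0_x$ is the conditional law of $(y,z)$ given $x$. Define $w_2(y)$ and $w_3(z)$ similarly. Then $w_i\geq0$ and $\int w_i\,d\mu_i\leq2$. An argument $\bar p$ will indicate averaging with respect to $\nu_p$. For $(p,q,r)\in E$ and $x\in\operatorname{supp}\nu_p$ we have
\begin{equation}\label{eq:averages}
|\Psi(\bar p,\bar q,\bar r)|\leq C,\qquad |\Psi(x,\bar q,\bar r)|\leq C(1+w_1(x)).
\end{equation}

We now modify $F,G,H$ without changing $\Psi$ on $E$. A linear map between finite-dimensional spaces has a bounded right inverse on its range. So, by adding constants on cells, we can make all $F(\bar p,\bar q)$, $G(\bar p,\bar r)$, $H(\bar q,\bar r)$ bounded by $C$. Next, for $x\in\operatorname{supp}\nu_p$, consider the vector with entries
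$$
F(x,\bar q)-F(\bar p,\bar q)\quad(q\in V_2),\qquad G(x,\bar r)-G(\bar p,\bar r)\quad(r\in V_3).
$$
For $(p,q,r)\in E$, the sum of its entries $q$ and $r$ is $\Psi(x,\bar q,\bar r)-\Psi(\bar p,\bar q,\bar r)$. Project the vector orthogonally onto the subspace where all these sums vanish, and subtract the entries of the projection from $F(x,\cdot)$ and $G(x,\cdot)$. By \eqref{eq:averages}, we obtain
$$
|F(x,\bar q)|+|G(x,\bar r)|\leq C(1+w_1(x)).
$$
The subtracted functions have mean zero in $x$. Therefore the same operation can be performed in $y$ and in $z$, and the three operations do not interfere.

Every pair $(q,r)$ belongs to some triple $(p,q,r)\in E$. Averaging the inequality $\Psi\geq-1$ with respect to $\nu_p$ gives
\begin{equation}\label{eq:Hlower}
H(y,z)\geq-C(1+w_2(y)+w_3(z)).
\end{equation}
Both $\pi^0_x$ and $\pi^*_x$ are couplings of $\mu_2$ and $\mu_3$. Hence
$$
w_1(x)=1+\int c\,d\pi^*_x+\int H\,d\pi^0_x-\int H\,d\pi^*_x\leq C,
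$$
where we used the bound on $H(\bar q,\bar r)$ and \eqref{eq:Hlower}. By symmetry $w_2,w_3\leq C$. Now \eqref{eq:Hlower} and its two analogues give $F,G,H\geq-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Apply Proposition~\ref{prop:discrete} to an array $\tau$ witnessing feasibility. We obtain weighted sets $V_i^+\supset V_i$ of a common total weight $W$. In an optimal discrete plan, the triangles of $\G$ exhaust the marginal mass of every edge. So every triple in its support is either a triangle of $\G$ or contains no edge of $\G$.

Put $\mu_i=m^\eps_{V_i^+}$. By Lemma~\ref{lem:lock}, for small $\eps$ the plans in $\M(\mu_1,\mu_2,\mu_3)$ are concentrated on boxes of these two types. A plan with this property is precisely a sum of a plan with the cellular marginals of $\G$ and a plan with the complementary marginals. The two summands are optimized independently. This gives the required decomposition for three different marginals.

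To make the marginals equal, consider the uniform law on $\{\pm1,\pm3\}$, and write $|p|=2+e(p)$ with $e(p)=\pm1$. Pairwise independence gives
$$
\mathbb E[XYZ]\leq\mathbb E|XYZ|=8+\mathbb E[e(X)e(Y)e(Z)]\leq9 .
$$
Identify $p$ with the element $(\operatorname{sgn}p,e(p))$ of the group $\{\pm1\}^2$. Equality holds exactly when the product of the three elements is the identity. Thus $E$ consists of $16$ triples, which form the discrete Sierpi\'nski plan of \cite{GKZ19}. Every pair lies in exactly one of them, and $(1,-1,-3)\in E$.

Shrink $\mu_1/W,\mu_2/W,\mu_3/W$ and a second copy of $\mu_1/W$ by the same small factor $\lambda$, and translate them by $1,-1,-3,3$ respectively. The average $\mu$ of these four measures is a $\varrho$-mixture. By Lemma~\ref{lem:lock}, the problem for $\mu$ splits into $16$ independent problems with product marginals. The one at $(1,-1,-3)$ is a rescaled copy of the problem for $\mu_1,\mu_2,\mu_3$.
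\end{proof}

\section{Monge--Kantorovich Problem with Cellular Marginals}\label{sec:MK}

In this section we write $c_p$ for the position of a vertex $p$ and $m_p$ for its weight. A point of $I_p$ is written as $c_p+\eps m_pu_p$ with $u_p\in[-1,1]$. Lipschitz constants refer to the variables $u_p$.

The optimal plans will consist of triangular pieces, each of which projects onto half of a cell in every direction. We arrange the pieces along a triangulated surface so that the linear part of the cost holds them in place.

\subsection{Dual Problem}\label{sec:dual}

\subsubsection{A Majorant on One Box}

The function $U(\xi)=2\int_0^\xi\varrho$ is an odd increasing homeomorphism of $[-1,1]$. Put
$$
\Delta:=\{\xi\in[-1,1]^3:\ U(\xi_1)+U(\xi_2)+U(\xi_3)=1\}.
$$
In the coordinates $U(\xi_i)$ this is a flat triangle. Let $\sigma$ be the measure of mass $1/2$ on $\Delta$ which is uniform in these coordinates. Each coordinate projection maps $\Delta$ bijectively onto the half-square $\{\xi_i+\xi_j\geq0\}$, and it maps $\sigma$ to the restriction of $\varrho\otimes\varrho$ to this half-square.

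\begin{lemma}\label{lem:young}
There is a Lipschitz function $g$ on $[-1,1]^2$ such that
$$
D(\xi_1,\xi_2;\xi_3):=\xi_1\xi_2-g(\xi_1,\xi_3)-g(\xi_2,\xi_3)
$$
is nonnegative, vanishes on $\Delta$, and is positive on $(-1,1)^3\setminus\Delta$.
\end{lemma}

\begin{proof}
We use the area proof of Young's inequality. All sets below are subsets of $[-1,1]^2$. Let $B_\zeta=\{(s,t):U(s)+U(t)+U(\zeta)\geq1\}$, and define
$$
D(\xi_1,\xi_2;\zeta)=\bigl|B_\zeta\cap\{s\leq\xi_1,\,t\leq\xi_2\}\bigr|+\bigl|\{s>\xi_1,\,t>\xi_2\}\setminus B_\zeta\bigr| .
$$
The assertions about the sign follow from the monotonicity of $U$. By inclusion and exclusion, $D$ has the stated form with
$$
g(\xi,\zeta)=\xi+|B_\zeta\cap\{s>\xi\}|-\tfrac12(1+|B_\zeta|).
$$
This function is Lipschitz in $\xi$. Since $B_\zeta$ increases with $\zeta$, it remains to show that $|B_\zeta|$ is Lipschitz.

The function $J(d)=\varrho(U^{-1}(1-d))$ on $(0,1]$ is nondecreasing and concave, because its derivative is $-\frac12(\log\varrho)'(U^{-1}(1-d))$. Hence $J(d_3)\leq J(d_1)+J(d_2)$ whenever $d_3\leq d_1+d_2$. On $\Delta$, the numbers $d_i=1-|U(\xi_i)|$ satisfy this condition, since $d_i$ is the distance from $U(\xi_i)$ to the odd integers. Thus $\varrho(\xi_3)\leq\varrho(\xi_1)+\varrho(\xi_2)$ on $\Delta\cap(-1,1)^3$.

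For $s+z>0$ put $T(s,z)=U^{-1}(1-U(s)-U(z))$. The last inequality gives
$$
|\partial_zT|=\frac{\varrho(z)}{\varrho(T)}\leq1+\frac{\varrho(s)}{\varrho(T)}=1+|\partial_sT| .
$$
Finally,
$$
|B_\zeta|=\int_{-\zeta}^1(1-T(s,\zeta))\,ds=\int_{-1}^\zeta\int_{-z}^1|\partial_zT(s,z)|\,ds\,dz,
$$
and the inner integral is at most $4$ because $T$ is monotone in $s$.
\end{proof}

Let $Q=\{p,q,r\}$ be a triangle equipped with signs $n_{Q,p},n_{Q,q},n_{Q,r}\in\{\pm1\}$. On its box we use the coordinates $\xi_p=n_{Q,p}u_p$. Let $\Delta_Q$ and $\sigma_Q$ be the copies of $\Delta$ and $\sigma$ in these coordinates. For an edge $e=pq$ of $Q$ put $\ell_{Q,e}=\xi_p+\xi_q$, so that $\Delta_Q$ projects onto the half-cell $\{\ell_{Q,e}\geq0\}$.

In sums over the vertices of $Q$, the remaining two letters denote the other two vertices. The cost is $xyz=L_Q+\eps^2\sum_r\lambda_r\xi_p\xi_q$, where
$$
L_Q=c_pc_qc_r+\eps\sum_pm_pc_qc_ru_p,\qquad
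\lambda_r=n_{Q,p}n_{Q,q}m_pm_q\Bigl(c_r+\frac{\eps m_ru_r}3\Bigr).
$$
For a constant $K>\max|\lambda_r|$ define
\begin{equation}\label{eq:Psi}
\Psi_Q:=xyz+\eps^2\sum_r(K-\lambda_r)D(\xi_p,\xi_q;\xi_r)=L_Q+\eps^2\sum_{e\subset Q}S_{Q,e},
\end{equation}
where
\begin{equation}\label{eq:S}
S_{Q,pq}=K\xi_p\xi_q-(K-\lambda_q)g(\xi_p,\xi_q)-(K-\lambda_p)g(\xi_q,\xi_p).
\end{equation}
Thus $\Psi_Q$ is a pair sum and $\Psi_Q\geq xyz$. In the interior of the box, equality holds exactly on $\Delta_Q$. It will be important that \emph{$S_{Q,pq}$ does not depend on the position $c_r$ of the third vertex}.

\subsubsection{Potentials on a Klein Bottle}

Consider the triangular lattice with vertices $(s,t)\in\mathbb Z^2$, $s\equiv t\pmod2$, and edge vectors $(\pm2,0)$ and $(\pm1,\pm1)$. We call $t$ the row of a vertex. Let $\Sigma$ be the quotient by the group generated by
$$
(s,t)\mapsto(s,t+4),\qquad(s,t)\mapsto(s+9,1-t).
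$$
Every nontrivial element moves every vertex by a graph distance of at least $4$. Hence $\Sigma$ is a triangulated Klein bottle in which every $3$-cycle is a face. The residue of $s$ modulo $3$ splits the vertices into three classes. We distinguish the vertex $o=(-1,1)$, whose class we take to be the first, and the face $Q_0=\{(-1,1),(1,1),(0,2)\}$.

\begin{definition}
A \emph{labelling} of $\Sigma$ consists of weights $m_p$, real numbers $\chi_p$, signs $n_{Q,p}$ which alternate as $Q$ runs around each vertex $p$, and numbers $\beta_e>0$ on the edges, such that
\begin{equation}\label{eq:label}
m_pA_p=\sum_{e\ni p}\beta_e\quad\text{for all }p,
\qquad\text{where }A_p:=\sum_{Q=\{p,q,r\}}n_{Q,p}\chi_q\chi_r .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:label}
\textit{(a)} For every $k\geq1$ there is a labelling with $m_o=k$, $\chi_o=0$ and $m_p=1$ for $p\neq o$.

\textit{(b)} There is a labelling with $m\equiv1$ and $\beta\equiv1/6$ such that $\chi_p=0$ and $n_{Q_0,p}=1$ for $p\in Q_0$.
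\end{lemma}

\begin{proof}
\textit{(a)} For $p$ in row $t$, put $n_{Q,p}=(-1)^t$ if $Q$ points upwards and $n_{Q,p}=-(-1)^t$ otherwise. Put $\chi=0$ on rows $0,1$ and $\chi=1$ on rows $2,3$ modulo $4$. These data descend to $\Sigma$. We have $A_p=1$ in row $1$ and $A_p=1-1+1$ in row $2$, hence $A_p=1$ everywhere.

Now change $\chi$ at $(1,1)$ to $1-1/k$. Then $A_p$ becomes $1/k$ at $o$, $(3,1)$, $(0,2)$ and $(2,2)$, and it does not change elsewhere. So $m_pA_p=1/k$ at the last three of these vertices, and $m_pA_p=1$ at all others.

The vertices in rows $0,1$ are indexed by $s\in\mathbb Z_9$, and so are those in rows $2,3$. Within each group, vertices whose indices differ by $1$ or $2$ are adjacent. After the three exceptional vertices are deleted, each group, taken in cyclic order, is therefore still a cycle. Put $\beta_e=1/(6k)$ on all edges and add $(1-1/k)/2$ on these two cycles. Then \eqref{eq:label} holds.

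\textit{(b)} Take $k=1$ in \textit{(a)}. On $Q_0$ the signs are $(-,-,+)$ and the values of $\chi$ are $(0,0,1)$. Replace $\chi$ by $1-\chi$ on the class of $(0,2)$, and reverse $n_{Q,p}$ for $p$ in the other two classes. This preserves every $A_p$, since each neighbor of $p$ lies in two faces at $p$ with opposite signs.
\end{proof}

Fix a labelling. If faces $Q,Q'$ share an edge $e$, then $\ell_{Q',e}=-\ell_{Q,e}$. Thus $\Delta_Q$ and $\Delta_{Q'}$ project onto complementary halves of the cell of $e$.

By \eqref{eq:label}, the six numbers $m_p\chi_q\chi_r-\frac12n_{Q,p}(\beta_{pq}+\beta_{pr})$ around $p$ have alternating sum zero. Hence they can be written as $h_{p,pq}+h_{p,pr}$, and one of the six numbers $h_{p,e}$ may be chosen freely. For $e=pq$ put $M_{Q,e}=h_{p,e}u_p+h_{q,e}u_q+\frac12\beta_e\ell_{Q,e}$. Then
\begin{equation}\label{eq:M}
\sum_{e\subset Q}M_{Q,e}=\sum_{p\in Q}m_p\chi_q\chi_ru_p,\qquad M_{Q,e}-M_{Q',e}=\beta_e\ell_{Q,e}.
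\end{equation}
In case \textit{(b)} we choose $h_{p,e}=-1/12$ on the edges of $Q_0$, so that $M_{Q_0,e}=0$.

Place the vertices at $c_p=\Lambda\chi_p+d_p$, where the \emph{offsets} $d_p$ are fixed. In \eqref{eq:Psi} take for $K$ a fixed large multiple of $\Lambda$, the same for all triangles. The constants in $O(\cdot)$ below do not depend on $\Lambda\geq1$ or on $\eps\in(0,1]$.

\begin{definition}
Let $\mathcal Q$ be a set of faces. Functions $P_{Q,e}(u_p,u_q)$, given for $Q\in\mathcal Q$ and $e=pq\subset Q$, form a \emph{compatible family} on $\mathcal Q$ if
\begin{enumerate}
\item $\sum_{e\subset Q}P_{Q,e}=\Psi_Q$;
\item $N_{Q,e}:=P_{Q,e}-\eps\Lambda^2M_{Q,e}$ has Lipschitz constant $O(\eps\Lambda)$;
\item $N_{Q,e}=N_{Q',e}$ on the diagonal $\{\ell_{Q,e}=0\}$ whenever $Q,Q'\in\mathcal Q$ share the edge $e$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:extend}
Let $\Sigma_0$ be either $\{Q_0\}$ or the set of six faces containing $o$. Every compatible family on $\Sigma_0$ extends to a compatible family on all faces of $\Sigma$. Put $F_e=\max(P_{Q,e},P_{Q',e})$, where $Q,Q'$ are the faces containing $e$. If $\Lambda$ is large enough, then for all $\eps\in(0,1]$
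\begin{equation}\label{eq:F}
F_e\geq P_{Q,e},\quad\text{with equality on }\{\ell_{Q,e}\geq0\}.
\end{equation}
\end{proposition}

\begin{proof}
For $Q\notin\Sigma_0$ put
$$
\Theta_Q=\Psi_Q-\eps\Lambda^2\sum_{e\subset Q}M_{Q,e}-\sum N_{Q',e},
$$
where the last sum runs over the edges $e$ which $Q$ shares with a face $Q'\in\Sigma_0$. By \eqref{eq:Psi} and \eqref{eq:M}, $\Theta_Q$ is a sum of functions of two variables with Lipschitz constants $O(\eps\Lambda)$. All operations below preserve this bound.

Call a function of $(\xi_p,\xi_q)$ \emph{null} if it vanishes for $\xi_p+\xi_q=0$. Modulo null functions, any $f(\xi_p,\xi_q)$ equals $f(\xi_p,-\xi_p)$, a function of one variable. An odd function of one variable is a sum of null functions, since
$$
2f(\xi_p)=[f(\xi_p)+f(\xi_q)]+[f(\xi_p)+f(\xi_r)]-[f(\xi_q)+f(\xi_r)].
$$
For even $f$, the difference $f(\xi_p)-f(\xi_q)$ is null. Therefore, modulo a sum of three null functions, $\Theta_Q$ is an even function $E_Q$ of any one of its variables.

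The adjacency graph of the faces outside $\Sigma_0$ is connected, because $\Sigma_0$ is a disc. It contains an odd cycle, formed by the nine faces between rows $2$ and $3$. The vertex--edge incidence matrix of a connected nonbipartite graph has full row rank. So there are fixed linear combinations $E_e$ of the functions $E_Q$, indexed by the edges $e$ not contained in $\Sigma_0$, such that $\sum_{e\subset Q}E_e=E_Q$. Regard $E_e$ as a function of $u_p$ for a chosen endpoint $p$ of $e$. Since $E_e$ is even, we get
$$
\Theta_Q=\sum_{e\subset Q,\ e\not\subset\Sigma_0}E_e+\sum_{e\subset Q}Z_{Q,e}
$$
with null functions $Z_{Q,e}$. Set $N_{Q,e}=Z_{Q,e}+N_{Q',e}$ if $e$ is shared with $Q'\in\Sigma_0$, and $N_{Q,e}=Z_{Q,e}+E_e$ otherwise. This defines a compatible extension.

Finally, \eqref{eq:M} and conditions 2 and 3 give
$$
P_{Q,e}-P_{Q',e}=\eps\Lambda^2\beta_e\ell_{Q,e}+O(\eps\Lambda)\,|\ell_{Q,e}| .
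$$
Since $\beta_e>0$, this implies \eqref{eq:F} for large $\Lambda$.
\end{proof}

\subsection{Primal Problem}\label{sec:primal}

The first example is built on the two Latin squares of order $4$ with diagonal $(1,2,3,4)$. Their difference is a Latin bitrade; see \cite{Cav} for such objects and their relation to triangulated surfaces. Exchanging one square for the other does not change the cost, even after independent translations of the three coordinates. Indeed, the change is a determinant with linearly dependent columns.

\begin{theorem}\label{thm:nonunique}
There is a feasible graph $\G$ with unit weights such that, for all small $\eps$, the set $\M(\G,\eps)$ is affinely isomorphic to $\{\varphi\in L^\infty(\Delta,\sigma):0\leq\varphi\leq1\}$.
\end{theorem}

\begin{proof}
Start with three copies of $\{1,2,3,4\}\subset\R$, and join two points in different copies whenever their values differ. We call this graph the \emph{core}. Its triangles are the $24$ triples $T=(a,b,c)$ of distinct values. Call $T$ even or odd according to the parity of the permutation $(a,b,c,d)$, where $d$ is the missing value. Every edge lies in one even and one odd triangle.

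To each even triangle attach a separate copy of $\Sigma$, with the labelling of Lemma~\ref{lem:label}\textit{(b)}, by identifying it with $Q_0$. Since $\chi=0$ on $Q_0$, we can take the values $a,b,c$ as the offsets there. Give the new vertices distinct offsets larger than $4$. For large $\Lambda$ the positions within each class are distinct. Let $\G$ be the resulting graph. Each edge of $\G$ lies in exactly one copy of $\Sigma$. A triangle with a new vertex lies in the copy containing that vertex, so it is a face. Hence the triangles of $\G$ are the faces of the copies and the odd triangles of the core. Equip the latter with the signs $n_{T,p}=1$, which the even triangles already have.

We first define potentials on the core. For $\{a,b,c,d\}=\{1,2,3,4\}$ put
$$
\gamma_{ab}=\tfrac12(bc+bd-cd),\qquad\text{so that}\quad\gamma_{ab}+\gamma_{ac}=bc .
$$
By \eqref{eq:S}, the function $S_e:=S_{T,e}$ is the same for both core triangles containing $e$. For a core edge $e=pq$ with values $a,b$ define
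$$
P_e=\gamma_{ab}\Bigl(\frac a3+\eps u_p\Bigr)+\gamma_{ba}\Bigl(\frac b3+\eps u_q\Bigr)+\eps^2S_e .
$$
By \eqref{eq:Psi}, we have $\sum_{e\subset T}P_e=\Psi_T$ for all $24$ core triangles.

In each copy of $\Sigma$, the functions $P_{Q_0,e}=P_e$ form a compatible family on $\{Q_0\}$, because $M_{Q_0,e}=0$. Fix a large $\Lambda$ and take the functions $F_e$ from Proposition~\ref{prop:extend}. On a core edge we have $F_e\geq P_e$, with equality for $u_p+u_q\geq0$. Thus for \emph{every} triangle $Q$ of $\G$, including the odd ones,
\begin{equation}\label{eq:certificate}
\sum_{e\subset Q}F_e\geq\Psi_Q\geq xyz .
\end{equation}
In the interior of the box, the two outer terms are equal exactly on $\Delta_Q$.

The sum of the measures $\sigma_Q$ over all faces of all copies is a plan, since it covers each half-cell once. In particular, $\G$ is feasible. By (F1), the optimal plans are exactly the plans concentrated on $\bigcup_Q\Delta_Q$, where $Q$ runs over the triangles of $\G$.

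Let $\pi$ be such a plan. If $Q$ is not a core triangle, then $\Delta_Q$ is the only piece above the open half-cell $\{\ell_{Q,e}>0\}$, so $\pi=\sigma_Q$ on $\Delta_Q$. For a core triangle $T$ we have $\pi=\varphi_T\sigma_T$ on $\Delta_T$, with $\varphi_T\colon\Delta\to[0,1]$. The remaining constraints say that $\varphi_T+\varphi_{T'}=1$ almost everywhere whenever $T$ and $T'$ share an edge. This adjacency graph is connected, since the transpositions $(1\,4),(2\,4),(3\,4)$ generate $S_4$. Hence the optimal plans are
$$
\pi_\varphi=\sum_{Q\text{ not in the core}}\sigma_Q+\sum_{T\text{ even}}\varphi\,\sigma_T+\sum_{T\text{ odd}}(1-\varphi)\,\sigma_T,
\qquad0\leq\varphi\leq1 ,
$$
and different $\varphi$ give different plans.
\end{proof}

In the second example, the role of the determinant is played by a configuration of points and lines.

\begin{theorem}\label{thm:sheets}
For every $k\geq2$ there is a feasible graph $\G$ such that, for all small $\eps$, the optimal plan is unique and has the following property. On the cell of some edge between $V_1$ and $V_2$, the conditional law of $z$ given $(x,y)$ is almost everywhere uniform on $k$ points.
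\end{theorem}

\begin{proof}
We use a classical configuration \cite{Gr}. Project the grid $\{1,\dots,k\}^k$ and its axis-parallel lines generically to the plane, and apply a generic projective transformation. We obtain points $(\eta_i,a_i)$ with distinct $\eta_i$, lines $v=\zeta_ju-b_j$ with distinct $\zeta_j$, and a $k$-regular bipartite incidence graph $\mathcal I$ such that
\begin{equation}\label{eq:incidence}
\eta_i\zeta_j=a_i+b_j\qquad\text{for }(i,j)\in\mathcal I .
\end{equation}

For every $(i,j)\in\mathcal I$ take a copy $\Sigma^{ij}$ of $\Sigma$ with the labelling of Lemma~\ref{lem:label}\textit{(a)}. Glue the copies as follows.
\begin{itemize}
\item The vertex $o$ is common to all copies. It has weight $k$ and position $0$.
\item A neighbor $q$ of $o$ in the second class is common to the copies with the same $i$. Its position is $\bar c_q+\eta_i$, where $\bar c_q=\Lambda\chi_q+d_q$.
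\item A neighbor $r$ of $o$ in the third class is common to the copies with the same $j$. Its position is $\bar c_r+\zeta_j$, where $\bar c_r=\Lambda\chi_r+d_r$.
\end{itemize}
Every other vertex belongs to one copy. Choose $d_q$, $d_r$ and the remaining offsets generically, so that for large $\Lambda$ the positions within each class are distinct. In the resulting graph $\G$, an edge at $o$ lies in exactly $k$ copies and every other edge lies in one.

The triangles of $\G$ are the faces of the copies. Indeed, every triangle projects to a face of $\Sigma$. If it contains $o$, then it lies in the copy containing the opposite edge. Otherwise it lies in the only copy containing its vertex of the first class.

We now construct compatible families around $o$ which agree on the common edges. Let $Q=\{o,q,r\}$ be a face of $\Sigma^{ij}$, with $q$ in the second class. Since $c_o=\chi_o=0$, identities \eqref{eq:M} and \eqref{eq:incidence} give
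$$
L_Q=\eps ku_o(\bar c_q+\eta_i)(\bar c_r+\zeta_j)=\eps\Lambda^2\sum_{e\subset Q}M_{Q,e}+\eps ku_o(\omega_{Q,i}+\omega'_{Q,j}),
$$
where
$$
\omega_{Q,i}=\bar c_q\bar c_r-\Lambda^2\chi_q\chi_r+\bar c_r\eta_i+a_i,\qquad\omega'_{Q,j}=\bar c_q\zeta_j+b_j .
$$
Both numbers are $O(\Lambda)$. Start with
$$
N_{Q,oq}=\eps k\omega_{Q,i}u_o+\eps^2S_{Q,oq},\quad
N_{Q,or}=\eps k\omega'_{Q,j}u_o+\eps^2S_{Q,or},\quad
N_{Q,qr}=\eps^2S_{Q,qr}.
$$
Write the restriction of $N_{Q,oq}$ to the diagonal $\{\ell_{Q,oq}=0\}$ as a function of $u_q$. Subtract it from $N_{Q,oq}$ and add it to $N_{Q,qr}$. Do the same with $N_{Q,or}$ and $u_r$. Now the functions on the edges at $o$ vanish on their diagonals, so we have a compatible family on the six faces around $o$. By \eqref{eq:S}, the function $P_{Q,oq}$ does not depend on $j$, and $P_{Q,or}$ does not depend on $i$.

Fix a large $\Lambda$ and apply Proposition~\ref{prop:extend} to each copy. The functions $F_e$ agree on the common edges. Hence they are well defined on $\G$ and satisfy \eqref{eq:certificate}, with the same equality sets. The sum $\pi$ of the measures $\sigma_Q$ over all faces is a plan: it covers the cells at $o$ exactly $k=m_o$ times and the other cells once. So $\G$ is feasible, and by (F1) the optimal plans are those concentrated on $\bigcup_Q\Delta_Q$.

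Every face $Q$ has an edge $e$ not containing $o$, and $\Delta_Q$ is the only piece above $\{\ell_{Q,e}>0\}$. Thus $\pi$ is the only optimal plan. Above each half of the cell of an edge $oq$ it has $k$ pieces with equal projections, one for each $j$ incident to $i$. Their third coordinates lie in disjoint intervals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate the graph of Theorem~\ref{thm:sheets} so that it has no vertex in common with the graph of Theorem~\ref{thm:nonunique}, and let $\G$ be their disjoint union. Its optimal plans are the sums of optimal plans of the two parts. Apply Theorem~\ref{thm:embed} with a small $\eps$. Property \textit{(i)} follows from Theorem~\ref{thm:nonunique}. The first assertion of \textit{(ii)} follows from Theorem~\ref{thm:sheets}, because the measures in $\mathcal R$ have no mass above the cells of $\G$. The other assertions follow because $\M(\mu,\mu,\mu)$ is invariant under permutations of the coordinates.
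\end{proof}

\begin{remark}
The gaps in the support of $\mu$ are used in an essential way in Lemma~\ref{lem:lock}. We do not know whether uniqueness or the existence of an optimal map can fail for an absolutely continuous law whose support is an interval.
\end{remark}

\end{document}
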